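# Uniform stability of spectral approximations to convolution operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Paley–Wiener theorem for Legendre truncations of scalar convolution operators of Volterra type. Suppose that $k\in L^1(0,\infty)$ and that $1+\hat k$ has no zero in the closed right half-plane. Then the Galerkin method for $u+k*u=f$ is quasi-optimal in $L^2(0,T)$, for every $T$ and on every mesh, once the polynomial degrees exceed a threshold that depends on $k$ alone. Neither coercivity nor a bound on the step size is needed. The constant is $1+2\kappa^2$, where $\kappa$ is the condition number of the equation on the half-line; the threshold is not explicit. The theorem extends, in an energy norm, to zero-free symbols whose orders at zero and infinity lie in $(-1,1)$. A corresponding $L^2$ stability bound holds for the upwind discontinuous Galerkin method for first-order integro-differential equations. The theorem is false for Chebyshev polynomials and for every Jacobi basis with $\beta\ne0$. For each such basis there is a stable real kernel whose truncated equation, at every large degree $N$, is singular on some interval of length of order $N^2$.

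**Key words.** convolution, Volterra integral equation, Paley–Wiener theorem, finite sections, Legendre polynomials, Chebyshev polynomials, spectral methods, discontinuous Galerkin methods

**AMS subject classifications.** 65R20, 45D05, 45E10, 47B35, 33C45

## 1. Introduction

Convolution equations of Volterra type describe systems with memory, and they often have to be followed over times much longer than the time scale of the kernel. The prototype is
$$
u(t)+\int_0^t k(t-\tau)u(\tau)\,d\tau=f(t),\qquad 0<t<T. \tag{1.1}
$$
For $k\in L^1(0,\infty)$, the theorem of Paley and Wiener [20, 11] says that (1.1) is well posed in $L^2(0,T)$, uniformly in $T$, exactly when the symbol $F(s)=1+\hat k(s)$ has no zero in $\operatorname{Re}s\ge0$. Here $\hat k$ is the Laplace transform.

Extending the Legendre algorithm of Hale and Townsend [14], Xu and Loureiro [23] constructed the matrix $R$ of a convolution operator in any Jacobi basis. They solved an equation of the form (1.1) using its leading square section $R^N$. On a fixed interval, compactness justifies this for large $N$. That argument needs the polynomials to resolve the kernel across the whole interval, so $N$ must grow in proportion to $T$, however smooth the solution is. We ask whether the truncation inherits the stability of the equation without any such condition, and whether the answer depends on the basis.

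We allow piecewise expansions. A *mesh* consists of points $0=t_0<\dots<t_J=T$ and integers $n_j\ge1$. Put $I_j=(t_{j-1},t_j)$ and $h_j=t_j-t_{j-1}$. Let $V$ be the space of functions that are polynomials of degree less than $n_j$ on each $I_j$ and vanish outside $(0,T)$. The spectral method is the case $J=1$, $n_1=N+1$. The only quantity we shall constrain is
$$
\Lambda=\min_j\max\{n_j,\ h_j,\ 1/h_j\}. \tag{1.2}
$$
It is large if all the degrees are large, whatever the steps are. It also permits low degrees on very short and on very long elements.

We also allow unbounded symbols. Let $\mathcal A$ be the algebra of functions analytic in $\operatorname{Re}s>0$ and continuous on $\operatorname{Re}s\ge0$, including infinity. We consider scalar symbols
$$
F=\Omega\Phi,\qquad \Omega(s)=s^p(1+s)^{q-p},\qquad -1<p,q<1,\qquad \Phi\in\mathcal A, \tag{1.3}
$$
for which
$$
m=\inf_{\operatorname{Re}s\ge0}|\Phi(s)|>0,\qquad M=\sup_{\operatorname{Re}s\ge0}|\Phi(s)|,\qquad \kappa=M/m. \tag{1.4}
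$$
Put $\mu=\max\{|p|,|q|\}$, $\gamma=\cos(\pi\mu/2)$ and $w(\xi)=|\Omega(i\xi)|$. The energy norm and the form of $F$ are
$$
\|u\|_w^2=\frac1{2\pi}\int_{\mathbb R} w(\xi)|\hat u(i\xi)|^2d\xi,\qquad
a_F(u,v)=\frac1{2\pi}\int_{\mathbb R} F(i\xi)\,\hat u(i\xi)\,\overline{\hat v(i\xi)}\,d\xi .
$$
The Galerkin approximation $u_V\in V$ to $u$ is defined by $a_F(u_V,v)=a_F(u,v)$ for all $v\in V$. For (1.1) we have $p=q=0$, the norm is that of $L^2$, and the right-hand side is $\int_0^Tf\bar v$. On one element the matrix is then $I+R^N$ in the Legendre basis. All integrals are taken to be exact.

Our main result, Theorem 4.2, is that (1.3) and (1.4) imply
$$
\|u-u_V\|_w\le\Big(1+\frac{2\kappa^2}{\gamma^2}\Big)\inf_{v\in V}\|u-v\|_w
\qquad\text{whenever }\Lambda\ge\Lambda_0(F). \tag{1.5}
$$
This has the form of Céa's lemma, although $a_F$ need not be coercive and the mesh need not resolve the kernel.

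Discrete Paley–Wiener theorems go back to Lubich's work on multistep methods with constant steps [16]. Convolution quadratures, including their $p$-version, evaluate the symbol at a discrete derivative and inherit stability by construction [9, 21]. A Galerkin truncation is not multiplicative, so this mechanism is not available to it. Eggermont [8] proved uniform estimates on the half-line for Galerkin methods under a monotonicity assumption. Graded meshes for Wiener–Hopf and Mellin equations are analysed in [1, 4, 10]. To our knowledge, the stability results in this line of work need a sign or smallness condition, a sufficiently fine mesh, or a modification of the method. The $hp$ method of Brunner and Schötzau [3] and the sparse spectral methods in [5, 12, 13] are studied on a fixed interval.

In this article, we show that Legendre truncation is asymptotically multiplicative away from the highest retained modes. Near those modes it becomes a Toeplitz operator. Reading stability off such an operator is a familiar idea in the theory of finite sections [2]. The particular feature here is that causality bounds the inverses of all the Toeplitz operators that arise, in terms of $m$ and $M$ alone. We then show that the choice of basis matters: uniform stability fails in every Jacobi basis with $\beta\neq0$. These are the bases for which the recurrence in [23] has the extra term that produces dense top rows.

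The paper is arranged as follows. Section 2 derives some exact identities for Legendre truncation, and Section 3 identifies the Toeplitz operators. Section 4 proves (1.5) and treats integro-differential equations. Section 5 gives the counterexample for other bases. Section 6 applies (1.5) to very long intervals, and Section 7 collects the limitations of the results.

## 2. Identities satisfied by Legendre truncations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$. Constants $C$ never depend on the mesh. The Fourier multiplier with symbol $\chi(\xi)$ is $\chi(D)$, and $F(\partial)$ is the multiplier $F(i\xi)$. For $b>0$ we put $G_b=(\partial+b)^{-1}$.

For $r\in\mathbb Z$, let $u^{[r]}$ be the part of $u$ with frequencies in the band $2^r\le|\xi|<2^{r+1}$. On this band both $w$ and $1/w$ are at most $C2^{\mu|r|}$. Since $|\arg\Omega(i\xi)|\le\pi\mu/2$,
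$$
\operatorname{Re}a_\Omega(u,u)\ge\gamma\|u\|_w^2 . \tag{2.1}
$$

Let $P$ be the $L^2(\mathbb R)$-orthogonal projection onto $V$, and let $Q=I-P$. Denote by $L_{j,l}$ the Legendre polynomial of degree $l$ on $I_j$ with $L_{j,l}(t_j)=1$, extended by zero. Its normalization is $\varphi_{j,l}=\sqrt{(2l+1)/h_j}\,L_{j,l}$. The *cut-off frequency* of $I_j$ is
$$
c_j=2n_j/h_j .
$$
We drop the index $j$ when working on a single element.

The elements and the two half-lines outside $(0,T)$ are called *pieces*. Superscripts $L$ and $R$ denote one-sided limits at the left and right ends of a piece. For $\psi\in H^1(\mathbb R)$, let $\Gamma\psi$ be the vector of all these limits of $Q\psi$, and $|\Gamma\psi|$ its Euclidean norm.

We begin with the values of $Q\psi$ at the endpoints. Trace inequalities like the one in (a) are known [6, 18]; in one dimension the proof is short.

**Lemma 2.1 (Endpoint values).** *Let $\psi,\omega\in H^1(\mathbb R)$.*

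(a) *On each element $I$,*
$$
\|Q\psi\|_I\le c^{-1}\|\psi'\|_I,\qquad |(Q\psi)^L|^2+|(Q\psi)^R|^2\le3\|Q\psi\|_I\|\psi'\|_I .
$$
*Moreover, $|\Gamma\psi|^2\le3\|\psi\|\,\|\psi'\|$.*

(b) *On each element, $\int_I\psi'L_l=(Q\psi)^R-(-1)^l(Q\psi)^L$ for $l=n-1$ and $l=n$.*

(c) *With the sum taken over all pieces,*
$$
\langle Q(\psi'),\omega\rangle+\langle Q\psi,\omega'\rangle=\sum\Big((Q\psi)^R\,\overline{(Q\omega)^R}-(Q\psi)^L\,\overline{(Q\omega)^L}\Big).
$$

*Proof.* On $[-1,1]$, the orthonormal Legendre coefficients satisfy $\sum l(l+1)|\psi_l|^2=\int(1-x^2)|\psi'|^2$. Rescaling gives the first bound in (a).

Put $y=Q\psi$. Since $L_1(P\psi)'$ has degree less than $n$, it is orthogonal to $y$. Hence
$$
|y^L|^2+|y^R|^2=\int_I(L_1|y|^2)'=\frac2h\|y\|_I^2+2\operatorname{Re}\int_IL_1\psi'\bar y\le3\|y\|_I\|\psi'\|_I .
$$
On a half-line we have $y=\psi$, and the endpoint satisfies the same bound with constant $2$. Summation completes (a).

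In (b) we may replace $\psi$ by $Q\psi$, because $(P\psi)'$ has degree at most $n-2$. We then integrate by parts and use $Q\psi\perp L_l'$.

In (c), the contribution of each piece to the left-hand side is $\int(Q\psi\,\overline{Q\omega})'$, again by orthogonality. ∎

**Lemma 2.2 (Truncation of an exponential).** *Let $b>0$. On an element, the function $x=Qe^{-bt}$ satisfies $x^R=(-1)^n\tau_b\,x^L$, where*
$$
0\le\tau_b\le1,\qquad \tau_b\le\frac{3c}{2b},\qquad 1-\tau_b\le\frac bc .
$$
*In particular, $|\tau_a-\tau_b|\le C_{a,b}\min\{c,1/c\}$ for $a,b>0$.*

*Proof.* Take $I=(0,h)$ and $\zeta=bh/2$. Then $\int_Ie^{-bt}L_l\,dt=(-1)^lhe^{-\zeta}\,\mathsf i_l$, where $\mathsf i_l=\mathsf i_l(\zeta)$ is the modified spherical Bessel function of the first kind. Lemma 2.1(b) gives
$$
\tau_b=\frac{\mathsf i_{n-1}-\mathsf i_n}{\mathsf i_{n-1}+\mathsf i_n}.
$$
We have $0<\mathsf i_{n+1}<\mathsf i_n<\mathsf i_{n-1}$ and $\mathsf i_{n-1}-\mathsf i_{n+1}=(2n+1)\mathsf i_n/\zeta$ [19, §§10.37, 10.51]. Therefore $\tau_b\le(2n+1)/(2\zeta)$ and $1-\tau_b\le2\mathsf i_n/\mathsf i_{n-1}\le2\zeta/(2n+1)$. ∎

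The next lemma measures how far the truncation is from being multiplicative on the operators $G_b$.

**Lemma 2.3 (Defect of multiplicativity).** *Let $a,b>0$ and $u,v\in V$. Put $x=QG_bu$ and $y=QG_a^*v$. Then*
$$
|\Gamma G_bu|\le C\|u\|_w,\qquad |\Gamma G_a^*v|\le C\|v\|_w,\qquad \|y^{[r]}\|\le C2^{-|r|/2}\|v\|_w . \tag{2.2}
$$
*Furthermore, $y_j^L=(-1)^{n_j}\tau_{a,j}\,y_j^R$ on each element, and*
$$
(a-b)\langle G_bu,y\rangle=\sum_{j=1}^J(-1)^{n_j}(\tau_{b,j}-\tau_{a,j})\,x_j^L\,\overline{y_j^R}. \tag{2.3}
$$

*Proof.* If $g\in L^2$ has its frequencies in the $r$th band, Lemma 2.1(a) gives
$$
|\Gamma G_ag|+|\Gamma G_a^*g|\le C2^{-|r|/2}\|g\| . \tag{2.4}
$$
Since $\|v^{[r]}\|\le C2^{\mu|r|/2}\|v\|_w$ and $\mu<1$, summation over $r$ proves the first two bounds in (2.2).

Put $Z=G_a^*v$. Then $Z'=aZ-v$, so $Q(Z')=ay$. We apply Lemma 2.1(c) with $\psi=Z$ and $\omega=G_ay^{[r]}$ to get
$$
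\|y^{[r]}\|^2=\langle y,a\omega+\omega'\rangle\le|\Gamma Z|\,|\Gamma\omega| .
$$
The third bound now follows from (2.4).

On each element, $G_bu$ is a polynomial of degree less than $n_j$ plus a multiple of $e^{-bt}$. The same holds for $Z$ with $e^{at}$. Lemma 2.2 and its mirror image therefore give $x^R=(-1)^n\tau_bx^L$ and $y^L=(-1)^n\tau_ay^R$.

Finally, take $\psi=G_bu$ and $\omega=Z$ in Lemma 2.1(c). The left-hand side is $(a-b)\langle x,y\rangle$. The half-lines contribute nothing, because $x=0$ on $t<0$ and $y=0$ on $t>T$. This proves (2.3). ∎

By Lemma 2.2, elements with very small or very large $c_j$ contribute little to (2.3). By Lemma 2.1(b), the others contribute only through modes next to the truncation index. We study those modes next.

## 3. The edge of the convolution matrices

We fix a sequence of meshes, indexed by $\nu$, along which $\Lambda\to\infty$. The index $\nu$ is usually suppressed. For fixed $0<\delta<1$, it follows from (1.2) that $n_j\to\infty$ uniformly over the elements with $c_j\in[\delta,1/\delta]$.

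A *polynomial field* $X$ assigns to each element of each mesh a trigonometric polynomial
$$
X_j(z)=\sum_{|l|\le d}x_{j,l}z^l,\qquad z=e^{i\theta}.
$$
We require that $d$ be fixed, that $X_j=0$ unless $c_j\in[\delta,1/\delta]$ for some fixed $\delta$, and that $\sum_{j,l}|x_{j,l}|^2$ be bounded in $\nu$. For large $\nu$ we define
$$
UX=\sum_{j,l}x_{j,l}\,\varphi_{j,\,n_j-1-l}.
$$
Thus nonnegative powers of $z$ correspond to retained modes, and negative powers to discarded ones. For a function $\chi(\xi)$ we write $\chi_c(\theta)=\chi(c/\sin\theta)$.

**Lemma 3.1 (Toeplitz limit).** *Let $\chi$ be continuous on $\mathbb R\setminus\{0\}$, with $|\chi(\xi)|\le C(|\xi|^\mu+|\xi|^{-\mu})$. For polynomial fields $X$ and $Y$,*
$$
\langle\chi(D)UX,UY\rangle-\sum_j\frac1{2\pi}\int_{-\pi}^{\pi}\chi_{c_j}X_j\overline{Y_j}\,d\theta\longrightarrow0 .
$$

*Proof.* By polarization we may take $Y=X$. The two terms are then the integrals of $\chi(1/\lambda)$ against positive measures $\sigma_\nu$ and $\sigma_\nu'$ of bounded mass, where $\lambda=1/\xi$ in the first and $\lambda=\sin\theta/c_j$ in the second. The measure $\sigma'_\nu$ is supported in $|\lambda|\le1/\delta$.

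For $l\ge1$, the primitive of $\varphi_l$ is again supported in the element:
$$
\int_{-\infty}^t\varphi_l=\eta_{l+1}\varphi_{l+1}-\eta_l\varphi_{l-1},\qquad \eta_l=\frac h{2\sqrt{4l^2-1}} . \tag{3.1}
$$
For bounded $l-n_j$ we have $\eta_l-1/(2c_j)\to0$, uniformly over the elements concerned. So integration, which is the multiplier $-i\lambda$, acts asymptotically on fields as multiplication by $(z^{-1}-z)/(2c_j)=-i\sin\theta/c_j$. It follows that every moment of $\sigma_\nu-\sigma_\nu'$ tends to zero.

Let $g$ be continuous on $\mathbb R$ with polynomial growth. Approximate it within $\varepsilon$ on $|\lambda|\le2/\delta$ by a polynomial $g_1$. For a sufficiently large integer $N$, we have $|g-g_1|\le\varepsilon(1+(\delta\lambda)^{2N})$ everywhere. Hence $\int g\,d(\sigma_\nu-\sigma'_\nu)\to0$.

It remains to control the singularity of $\chi(1/\lambda)$ at $\lambda=0$. Write $(UX)^{[r]}=\psi'$, with $\|\psi\|\le2^{-r}\|\psi'\|$. Parts (a) and (b) of Lemma 2.1, applied with $n$ replaced by the degree of each mode, give
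$$
\|\psi'\|^2=\langle UX,\psi'\rangle\le C(\|\psi\|\,\|\psi'\|)^{1/2}\le C2^{-r/2}\|\psi'\| .
$$
Thus $\sigma_\nu$ gives mass at most $C2^{-r}$ to the $r$th band. So does $\sigma_\nu'$, since $|X_j|^2\le(2d+1)\sum_l|x_{j,l}|^2$. Because $\mu<1$, the high frequencies can be cut off with a uniformly small error. ∎

To handle infinitely many scales at once, we fix a free ultrafilter on the integers and write $\operatorname{Lim}$ for the limit along it. Bounded sequences in Hilbert spaces, modulo those with $\operatorname{Lim}\|\cdot\|=0$, form a Hilbert space called the ultraproduct [15]. Uniformly bounded sequences of operators act on it.

Let $\mathbf H$ be the ultraproduct of copies of the energy space with norm $\|\cdot\|_w$. Let $\mathbf V\subset\mathbf H$ be the closed subspace represented by sequences in the spaces $V$. Let $\mathbf X$ be the closure of the polynomial fields in the ultraproduct of the spaces
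$$
\bigoplus_jL^2\big(w_{c_j}\,d\theta/2\pi\big).
$$
Let $\mathbf X_+$ be the closure of the polynomial fields that have only nonnegative powers.

Lemma 3.1 with $\chi=w$ shows that $U$ extends to an isometry of $\mathbf X$ into $\mathbf H$. We call its range $\mathbf E$ the *edge space*, and we put
$$
\mathbf V_e=U\mathbf X_+,\qquad \mathbf V_0=\mathbf V\cap\mathbf E^\perp .
$$

For $c\in[\delta,1/\delta]$, the weight $w_c$ is comparable to $|\sin\theta|^{-q}$. Suppose that $c\mapsto g_c$ is continuous into $L^2(|\sin\theta|^{-q}d\theta)$. By compactness, finitely many trigonometric polynomials approximate all the $g_c$, $c\in[\delta,1/\delta]$, to any given accuracy. Multiplication by $g_{c_j}$ therefore maps polynomial fields into $\mathbf X$. If $g$ is bounded, it maps $\mathbf X$ into itself. We write $\chi X$ for the field $(\chi_{c_j}X_j)$.

**Lemma 3.2 (Splitting off the edge).** *Let $\chi$ be bounded and continuous on $\mathbb R\setminus\{0\}$.*

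(a) *For $X\in\mathbf X$, we have $\chi(D)UX=U(\chi X)$. Hence $\mathbf E$ reduces $\chi(D)$.*

(b) *For $v\in\mathbf V_0$ and a polynomial field $Y$, we have $\operatorname{Lim}\langle\chi(D)v,UY\rangle=0$.*

(c) *$\mathbf V$ is the orthogonal sum of $\mathbf V_e$ and $\mathbf V_0$.*

*Proof.* Let $X$ and $Y$ be polynomial fields, and assume only that $\chi$ is continuous with $|\chi|\le C(1+1/w)$. Expanding the square and applying Lemma 3.1 to each term gives
$$
\operatorname{Lim}\|\chi(D)UX-UY\|_w=\|\chi X-Y\|_{\mathbf X}.
$$
Letting $Y\to\chi X$, we obtain $\chi(D)UX=U(\chi X)$. For bounded $\chi$ this extends to $\mathbf X$, which proves (a). For (b), the pairing is the inner product in $\mathbf H$ of $v$ with $(\bar\chi/w)(D)UY\in\mathbf E$.

For (c), let $\mathbf X_-$ be the closure of the fields $w^{-1}Y$, where $Y$ is a polynomial field with only negative powers. For such $Y$ and $v\in V$,
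$$
\langle w^{-1}(D)UY,v\rangle_w=\langle UY,v\rangle=0 .
$$
Hence $U\mathbf X_-\perp\mathbf V$. Since $\mathbf V_e\subset\mathbf V$, it suffices to show that $\mathbf X_++\mathbf X_-$ is dense in $\mathbf X$.

Fix $c$. Suppose that $g\in L^2(w_c)$ is orthogonal to $z^l$ for $l\ge0$ and to $w_c^{-1}z^l$ for $l<0$. Both $w_c$ and $1/w_c$ are integrable. Therefore $g$ and $\overline{w_cg}$ belong to the Hardy space $H^1$ of the disc, and the second vanishes at the origin. Their product $w_c|g|^2$ lies in $H^{1/2}\cap L^1=H^1$ by Smirnov's theorem [7, Theorem 2.11], and it has mean zero. So $g=0$.

Each monomial can thus be approximated in $L^2(w_c)$ by a function $g_++w_c^{-1}g_-$, with trigonometric polynomials $g_\pm$ of the two kinds. By continuity in $c$, finitely many pairs $g_\pm$ serve for all $c\in[\delta,1/\delta]$. This proves the density. ∎

On the edge space, $\Phi(\partial)$ acts by the symbol $\Phi(s_c(z))$, where
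$$
s_c(z)=\frac{2cz}{1-z^2},\qquad s_c(e^{i\theta})=\frac{ic}{\sin\theta}.
$$
For a general continuous symbol, bounds on its modulus do not control its Wiener–Hopf factors. For these symbols they do.

**Lemma 3.3 (Factorization).** *Let $\Phi\in\mathcal A$ be rational and satisfy (1.4). There are rational functions $\Theta_c$, continuous in $c>0$ and without zeros or poles in $|z|\le1$, such that*
$$
\Phi(s_c(z))=\Theta_c(z)\,\Theta_c(-1/z),\qquad \frac m{\sqrt M}\le|\Theta_c(z)|\le\frac M{\sqrt m}\quad(|z|=1).
$$

*Proof.* The real part of $s_c(z)$ has the sign of $(1-|z|^2)\operatorname{Re}z$. So for $\operatorname{Re}a>0$, the roots of $s_c(z)=-a$ are $-\rho_a$ and $1/\rho_a$, with $|\rho_a|<1$ and $\operatorname{Re}\rho_a>0$. Consequently,
$$
(z^{-1}-z)(s_c(z)+a)=\frac a{\rho_a}(1-\rho_az)(1+\rho_a/z). \tag{3.2}
$$
Write $\Phi(s)=\Phi(\infty)\prod(s+a_i)/(s+b_i)$, where all $a_i$ and $b_i$ have positive real parts. By (3.2), a suitable constant multiple of $\prod(1-\rho_{a_i}z)/(1-\rho_{b_i}z)$ gives the factorization.

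This $\Theta_c$ has no zeros or poles in the closed left half-plane, including infinity. Hence
$$
\log|\Theta_c(z)|+\log|\Theta_c(1/\bar z)|
$$
is bounded and harmonic there. On the imaginary axis we have $1/\bar z=-1/z$, so the boundary values are $\log|\Phi(s_c(z))|\in[\log m,\log M]$. By the maximum principle, $m\le|\Theta_c|^2\le M$ on the left half of the unit circle. The factorization then gives the stated bounds on the right half. ∎

## 4. Stability of the Legendre-based convolution matrices

We keep the notation of Section 3. First we show that the defect in Lemma 2.3 vanishes on $\mathbf V_0$.

**Lemma 4.1.** *Let $u\in\mathbf V$, $v\in\mathbf V_0$, $a>0$ and $y=QG_a^*v$. For every $\delta\in(0,1)$ and every $\Psi\in\mathcal A$,*
$$
\operatorname{Lim}\sum_{\delta\le c_j\le1/\delta}|y_j^R|^2=0, \tag{4.1}
$$
$$
\operatorname{Lim}a_{\Omega\Psi}(u,y)=0 . \tag{4.2}
$$

*Proof.* Put $Z=G_a^*v$. Lemma 2.1(b) gives
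$$
y_j^R=\tfrac12\int_{I_j}Z'\,(L_{j,n_j-1}+L_{j,n_j}).
$$
The sum in (4.1) therefore equals $\langle Z',UY\rangle$, where
$$
UY=\tfrac12\sum_{\delta\le c_j\le1/\delta}y_j^R\,(L_{j,n_j-1}+L_{j,n_j}).
$$
By (2.2), $Y$ is a polynomial field. Since $Z'$ is obtained from $v$ by the bounded multiplier $i\xi/(a-i\xi)$, Lemma 3.2(b) proves (4.1).

Let $b>0$ and $b\ne a$. By Lemma 2.2 and (2.2), the elements with $c_j\notin[\delta,1/\delta]$ contribute at most $C\delta$ to (2.3). By (4.1), the others contribute zero in the limit. As $\delta$ is arbitrary, $\operatorname{Lim}\langle G_bu,y\rangle=0$. Also $\langle u,y\rangle=0$.

Thus $\operatorname{Lim}a_\Xi(u,y)=0$ for every $\Xi$ in the span of $1$ and the functions $1/(s+b)$ with $b\neq a$. This span is dense in $\mathcal A$. Indeed, differentiation in $b$ shows that its closure contains all powers of $1/(s+b)$, and polynomials are dense in the disc algebra.

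For a general symbol $\Xi$, the Cauchy–Schwarz inequality and (2.2) give
$$
|a_\Xi(u,y)|\le C\,\mathcal N(\Xi)\,\|u\|_w\|v\|_w,\qquad
\mathcal N(\Xi)^2=\sum_r2^{-|r|}\sup_{2^r\le|\xi|<2^{r+1}}\frac{|\Xi(i\xi)|^2}{w(\xi)} .
$$
Since $\mu<1$, we have $\mathcal N(\Xi)\le C\sup|\Xi|$. The conclusion therefore extends to all $\Xi\in\mathcal A$. Finally, the functions
$$
\Omega(s)\Psi(s)\,\frac{s}{(s+\varepsilon)(1+\varepsilon s)}
$$
belong to $\mathcal A$. By dominated convergence, they tend to $\Omega\Psi$ in the norm $\mathcal N$ as $\varepsilon\to0$. This proves (4.2). ∎

We can now prove the main result.

**Theorem 4.2 (Uniform stability).** *Let $F$ be a scalar symbol satisfying (1.3) and (1.4). There is a number $\Lambda_0$, depending only on $F$, such that for every $T$ and every mesh with $\Lambda\ge\Lambda_0$,*
$$
\sup_{0\ne v\in V}\frac{|a_F(u,v)|}{\|v\|_w}\ge\frac{\gamma^2m^2}{2M}\,\|u\|_w\qquad\text{for all }u\in V. \tag{4.3}
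$$
*Consequently, every $u$ with $\|u\|_w<\infty$ has a unique Galerkin approximation, and (1.5) holds.*

*Proof.* Define $A:V\to V$ by $\langle Au,v\rangle_w=a_F(u,v)$. If (4.3) fails for every $\Lambda_0$, there are meshes with $\Lambda\to\infty$ and unit vectors $u\in V$ with $\|Au\|_w<\gamma^2m^2/(2M)$. We obtain a contradiction by showing that, on the corresponding space $\mathbf V$,
$$
\|Au\|\ge\frac{\gamma^2m^2}{M}\|u\| .
$$
In this proof, norms without a subscript and all forms are those of the ultraproducts.

The operator $A$ is the compression to $\mathbf V$ of the bounded multiplier $F(i\xi)/w(\xi)$. By Lemma 3.2, it preserves the orthogonal summands $\mathbf V_e$ and $\mathbf V_0$. We treat them separately.

*The edge.* Let $u=UX$ with $X\in\mathbf X_+$, and suppose first that $\Phi$ is rational. Put
$$
Y=\frac{\Theta_c(z)}{\overline{\Theta_c(-\bar z)}}\,X .
$$
The multiplier is bounded, analytic in the closed disc and continuous in $c$. Hence $Y\in\mathbf X_+$. On the circle $-\bar z=-1/z$, so Lemmas 3.2 and 3.3 give
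$$
\operatorname{Re}a_F(u,UY)=\operatorname{Re}\Big\langle\frac{\Omega(i\xi)}{w(\xi)}\,\Theta X,\ \Theta X\Big\rangle_{\mathbf X}\ge\gamma\|\Theta X\|^2 .
$$
Both $\|X\|$ and $\|Y\|$ are at most $(\sqrt M/m)\|\Theta X\|$. Therefore
$$
\|Au\|\ge\frac{\gamma m^2}{M}\|u\|,\qquad u\in\mathbf V_e . \tag{4.4}
$$
Rational functions are dense in $\mathcal A$, and $A$, $m$ and $M$ depend continuously on $\Phi$. So (4.4) holds for every $\Phi$ satisfying (1.4).

*Away from the edge.* Let $\Pi$ be the Galerkin projection onto $V$ for the form $a_\Omega$. By (2.1), its norm is at most $1/\gamma$. For $u\in\mathbf V_0$, put $g=\Pi\Phi(\partial)u\in\mathbf V$. We claim that
$$
a_\Omega\big(\Phi(\partial)u-g,\ B(\partial)^*u\big)=0\qquad\text{for all }B\in\mathcal A . \tag{4.5}
$$
For $B=1$ this is the definition of $\Pi$. For $B=1/(s+a)$, the same definition lets us replace $G_a^*u$ by $y=QG_a^*u$. What remains is $a_{\Omega\Phi}(u,y)-a_\Omega(g,y)$, which vanishes by (4.2). Linearity and density prove the claim.

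Taking $B=1/\Phi$ in (4.5) gives
$$
\gamma\|u\|^2\le|a_\Omega(u,u)|\le m^{-1}\|g\|\,\|u\| .
$$
On the other hand,
$$
\gamma\|g\|^2\le|a_\Omega(g,g)|=|a_F(u,g)|\le\|Au\|\,\|g\| .
$$
Thus $\|Au\|\ge\gamma^2m\|u\|$ on $\mathbf V_0$. Together with (4.4), this proves (4.3).

Finally, apply (4.3) to $u_V-v$ and use $|a_F(u-v,v')|\le M\|u-v\|_w\|v'\|_w$. This gives (1.5). ∎

For equations of the second kind, the hypothesis is also necessary.

**Corollary 4.3 (Paley–Wiener theorem for Legendre sections).** *Let $k\in L^1(0,\infty)$. Let $R^N_T$ be the leading $(N+1)\times(N+1)$ section of its convolution matrix in the orthonormal Legendre basis of $(0,T)$. The following are equivalent.*

(i) *$1+\hat k(s)\ne0$ for $\operatorname{Re}s\ge0$.*

(ii) *For some $N_0$, the matrices $I+R_T^N$ with $N\ge N_0$ and $T>0$ have uniformly bounded inverses.*

*Proof.* Theorem 4.2 with $p=q=0$ shows that (i) implies (ii).

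Conversely, let $\operatorname{Re}s>0$ and put $v(t)=e^{-\bar st}$ for $t>0$. For $F=1+\hat k$, we have $a_F(u,v)=F(s)\langle u,v\rangle$ for all $u\in L^2(0,\infty)$. Choose $T$ and then $N$ so large that $Pv$ is close to $v$. The smallest singular value of $I+R^N_T$ is then at most $|F(s)|+o(1)$. So (ii) bounds $|F|$ from below on the half-plane. ∎

**Example 1.** Let $k\in L^1(0,\infty)$, $0<\alpha<1$ and $\lambda\ne0$. Theorem 4.2 covers each of the following symbols, provided that the corresponding $\Phi$ has no zero in $\operatorname{Re}s\ge0$.

| Equation | Symbol $F$ | $(p,q)$ |
|---|---|---|
| Second kind, possibly weakly singular | $1+\hat k$ | $(0,0)$ |
| Abel, first kind | $s^{-\alpha}(1+\hat k)$ | $(-\alpha,-\alpha)$ |
| Abel, second kind | $1+\lambda s^{-\alpha}+\hat k$ | $(-\alpha,0)$ |
| Fractional differential, with memory | $s^\alpha+\lambda+\hat k$ | $(0,\alpha)$ |

These problems can be far from coercive. For instance, $F(s)=\big((s+10)/(s+1)\big)^4$ takes every argument on the imaginary axis.

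**Example 2.** The threshold must depend on the kernel. Fix $N$ and $T$. The section of the integration operator has trace $T/2$, so some constant kernel $\lambda\in\mathbb C$ gives a singular matrix $I+R^N_T$. The logarithmic series converges in the convolution algebra on $(0,T)$, so $\delta_0+\lambda=\exp(\ell)$ there, for some $\ell\in L^1(0,T)$. Extend $\ell$ by zero and exponentiate on $(0,\infty)$. The resulting kernel has the same section, and its symbol $e^{\hat\ell}$ has no zero.

### 4.1. Integro-differential equations

We now consider $u'+K(\partial)u=f$ with $u(0)=0$ and $K\in\mathcal A$. The upwind derivative $\partial_V:V\to V$ is defined by
$$
\langle\partial_Vu,v\rangle=\sum_j\Big(\int_{I_j}u'\bar v+[u]_j\,\overline{v_j^L}\Big),\qquad [u]_j=u(t_{j-1}^+)-u(t_{j-1}^-).
$$
The discontinuous Galerkin method [3] is $\partial_Vu+PK(\partial)u=Pf$.

**Theorem 4.4 (Uniform stability of the upwind method).** *Let $K\in\mathcal A$, and suppose that $s+K(s)\ne0$ for $\operatorname{Re}s\ge0$. Define $m$ and $M$ by (1.4) with $\Phi=(s+K)/(s+1)$. There is a number $\Lambda_0$, depending only on $K$, such that on every mesh with $\Lambda\ge\Lambda_0$,*
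$$
\|u\|\le\frac{2M}{m^2}\,\big\|\partial_Vu+PK(\partial)u\big\|\qquad\text{for all }u\in V .
$$

*Proof.* We argue by contradiction as before, now with $w=1$. It suffices to consider bounded sequences $u$ and $f=\partial_Vu+PK(\partial)u$, and to prove $\|u\|\le Mm^{-2}\|f\|$ in $\mathbf V$. The sequence $g=\partial_Vu$ is bounded. So is $\sum_j|[u]_j|^2$, which is at most $2\operatorname{Re}\langle g,u\rangle$.

*Away from the edge.* Let $v\in\mathbf V_0$, $Z=G_a^*v$ and $y=QZ$. Test the equation with $PZ$ and integrate by parts, using $Z(T)=0$. With $F=s+K$, this gives
$$
\langle G_af,v\rangle=\langle F(\partial)G_au,v\rangle-\langle K(\partial)u,y\rangle-\sum_j[u]_j\,\overline{y_j^L}. \tag{4.6}
$$
The middle term has limit zero by (4.2). For the last term, we split $\sum_j|y_j^L|^2$ into three parts.

- The part with $c_j<\delta$ is at most $C\delta^2$, by Lemmas 2.2 and 2.3.
- The part with $c_j>1/\delta$ is at most $3\delta\|Z'\|^2$, by Lemma 2.1(a).
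- The remaining part has limit zero, by (4.1).

So the last term of (4.6) also has limit zero.

We have shown that
$$
\Big\langle\frac{\Psi(\partial)}{1+\partial}\,f,\ v\Big\rangle=\langle(\Phi\Psi)(\partial)u,v\rangle
$$
in $\mathbf H$ for $\Psi=(s+1)/(s+a)$. These functions span a dense subspace of $\mathcal A$, so we may take $\Psi=1/\Phi$. Let $u_0$ and $f_0$ be the components of $u$ and $f$ in $\mathbf V_0$, and take $v=u_0$. By Lemma 3.2(a), we obtain $\|u_0\|\le m^{-1}\|f_0\|$.

*The edge.* On $I_j$, put $\tilde u(t)=u(t_{j-1}^-)+\int_{t_{j-1}}^tg$. This is the reconstruction used in [17]. By the definition of $\partial_V$, the difference $u-\tilde u$ vanishes at $t_j$ and is orthogonal to the polynomials of degree at most $n-2$. It is therefore a multiple of $L_n-L_{n-1}$. The multiple is fixed by the fact that $u$ has degree less than $n$. By (3.1), the coefficients of $u$ and $g$ in the basis $\varphi_l$ satisfy
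$$
u_l=\eta_lg_{l-1}-\eta_{l+1}g_{l+1}\quad(1\le l\le n-2),\qquad
u_{n-1}=\eta_{n-1}g_{n-2}+\frac{h\,g_{n-1}}{2(2n-1)} . \tag{4.7}
$$

Let $UX$, $UY$ and $UW$ be the edge components of $u$, $f$ and $g$. Write $\mathcal T(\cdot)$ for the compression of a multiplication operator to $\mathbf X_+$, with $K$ and $\Phi$ evaluated at $s_c(z)$, and put $S=\mathcal T(z)$. These operators commute with functions of $c$. We may therefore restrict all fields to $c\in[\delta,1/\delta]$, and let $\delta\to0$ at the end.

Testing (4.7) and the equation against polynomial fields gives
$$
X=\frac1{2c}(I-S)(I+S^*)W,\qquad W=Y-\mathcal T(K)X .
$$
Put $X_1=(I+S^*)W/(2c)$, so that $X=(I-S)X_1$. Let $\rho=\rho_1\in(0,1)$ be as in (3.2). Then
$$
(I+S^*)Y=\mathcal T\big(2c+(z^{-1}-z)K\big)X_1=\rho^{-1}(I+\rho S^*)\,\mathcal T(\Phi)\,(I-\rho S)X_1 .
$$
With $X_2=\rho^{-1/2}(I-\rho S)X_1$, these relations become
$$
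\mathcal T(\Phi)X_2=\sqrt\rho\,(I+\rho S^*)^{-1}(I+S^*)Y,\qquad X=\sqrt\rho\,(I-S)(I-\rho S)^{-1}X_2 .
$$
The two operators on the right are contractions, because their symbols are bounded by $2\sqrt\rho/(1+\rho)\le1$. Hence (4.4), with $\gamma=1$, gives $\|X\|\le Mm^{-2}\|Y\|$. Adding the squares of the two estimates completes the proof. ∎

## 5. Other classical orthogonal polynomials

Let $\alpha,\beta>-1$. Let $\mathcal S_n$ be the projection onto the polynomials of degree less than $n$ that is orthogonal for the weight $t^\beta(T-t)^\alpha$ on $(0,T)$. The Jacobi truncation of (1.1) is
$$
\mathcal S_n(u+k*u)=\mathcal S_nf,\qquad \deg u<n . \tag{5.1}
$$
Its matrix is $I+R^{n-1}$ in the Jacobi basis. The Chebyshev case is $\alpha=\beta=-1/2$.

For $b>0$, put $e_b=e^{-bt}-\mathcal S_ne^{-bt}$, with the polynomial continued to all $t>0$. Its Laplace transform $\hat e_b$ is rational. For $\beta\ne0$, we need the functions
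$$
E(x)=\sum_{r\ge0}\frac{x^r}{\Gamma(r+\beta+1)},\qquad H(y)=\frac1{\Gamma(\beta)}\int_0^\infty(1+t)^{\beta-1}e^{-yt}\,dt .
$$
They are forms of the incomplete gamma function. For $\operatorname{Re}x>0$ they satisfy [19, §§8.7, 8.11]
$$
E(x)+H(x)=x^{-\beta}e^x,\qquad H(x)=O(1/|x|)\quad(|x|\to\infty). \tag{5.2}
$$
Note that $H'(y)\neq0$ for $y>0$.

**Lemma 5.1 (Scaling limit).** *Let $\beta\ne0$ and $b,\lambda>0$, and let $a$ be nonreal with $\operatorname{Re}a>0$. If $T=n^2/\lambda$ and $n\to\infty$, then*
$$
\hat e_b(-a)\longrightarrow\frac{y^\beta e^{-y}\,\big(E(x)+H(y)\big)}{b-a},\qquad x=\frac\lambda a,\quad y=\frac\lambda b . \tag{5.3}
$$

*Proof.* Let $\pi_l(t)={}_2F_1(-l,l+\alpha+\beta+1;\beta+1;t)$. Then
$$
\mathcal S_ne^{-bt}=\sum_{l<n}\omega_l\,T^{-\beta-1}\Big(\int_0^Te^{-b\tau}\pi_l(\tau/T)\,\tau^\beta(1-\tau/T)^\alpha d\tau\Big)\pi_l(t/T),
$$
where $\omega_l^{-1}=\int_0^1\pi_l^2\,t^\beta(1-t)^\alpha dt$. We have $\omega_l\sim2l^{2\beta+1}/\Gamma(\beta+1)^2$ [22, §§4.1, 4.3].

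Put $\sigma=l^2/T$. For each $r$, the coefficient of $t^r$ in $\pi_l(t/T)$ is
$$
\frac{(-\sigma)^r}{(\beta+1)_r\,r!}+o(1),
$$
uniformly in $l<n$. For large $n$, its modulus is at most $(2\lambda)^r/((\beta+1)_r\,r!)$. In particular, $|\pi_l(t/T)|\le Ce^{C\sqrt t}$, so the part $\tau>T/2$ of the integral is exponentially small.

Dominated convergence now gives two estimates, both uniform in $l<n$. The integral is
$$
\Gamma(\beta+1)\,b^{-\beta-1}e^{-\sigma/b}+o(1).
$$
The Laplace transform of $\pi_l(t/T)$, evaluated at $-a$, is
$$
-a^{-1}\Gamma(\beta+1)E(\sigma/a)+o(1).
$$
The sum over $l$ is a Riemann sum for the measure $\sigma^\beta d\sigma$, and so
$$
\hat e_b(-a)\longrightarrow\frac1{b-a}+\frac1{ab^{\beta+1}}\int_0^\lambda\sigma^\beta e^{-\sigma/b}E(\sigma/a)\,d\sigma .
$$

This expression and the right-hand side of (5.3) have the same derivative in $\lambda$. To check this, use (5.2) and
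$$
\frac{d}{d\lambda}\big(\lambda^\beta E(\lambda/a)\big)=\frac{\lambda^\beta E(\lambda/a)}{a}+\frac{\lambda^{\beta-1}}{\Gamma(\beta)} .
$$
By (5.2), the numerator in (5.3) equals $1+y^\beta e^{-y}(E(x)-E(y))$. Both expressions therefore tend to $1/(b-a)$ as $\lambda\to0$, and so they agree. ∎

**Theorem 5.2 (Breakdown of Jacobi truncations).** *Let $\alpha,\beta>-1$ and $\beta\neq0$. There are constants $0<C_1<C_2$ and a real kernel $k(t)=k_1e^{-b_1t}+k_2e^{-b_2t}$, with $b_1,b_2>0$, that have the following properties. The symbol $1+\hat k$ has no zero in $\operatorname{Re}s\ge0$. For every sufficiently large $n$, the system (5.1) is singular for some $T\in[C_1n^2,C_2n^2]$.*

*Proof.* We take
$$
1+\hat k(s)=\frac{(s+a)(s+\bar a)}{(s+b_1)(s+b_2)},
$$
where $a$ is nonreal, $\operatorname{Re}a>0$ and $b_1\ne b_2$. The function
$$
d_n(T)=\operatorname{Im}\Big(\hat e_{b_1}(-a)\,\overline{\hat e_{b_2}(-a)}\Big)
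$$
is continuous in $T$.

Suppose that $d_n(T)=0$. Then some nontrivial real combination $e$ of $e_{b_1}$ and $e_{b_2}$ satisfies $\hat e(-a)=\hat e(-\bar a)=0$. The rational function $\hat e/(1+\hat k)$ vanishes at infinity, and its only pole is at zero, of order at most $n$. It is therefore the transform of a nonzero polynomial $u$ of degree less than $n$. Since $u+k*u=e$ and $\mathcal S_ne=0$, the system (5.1) is singular.

It remains to make $d_n$ change sign. Put
$$
\zeta(x,y)=\frac{E(x)+H(y)}{x-y}.
$$
By Lemma 5.1, the limit of $d_n(n^2/\lambda)$ is a positive multiple of $\operatorname{Im}\big(\zeta(x,y_1)\overline{\zeta(x,y_2)}\big)$, where $x=\lambda/a$ and $y_i=\lambda/b_i$. We have $\partial_y\zeta=(H'+\zeta)/(x-y)$. So when $y_2$ is slightly larger than $y_1=y$, the limit has the sign of
$$
\Delta(x,y)=H'(y)\operatorname{Im}E(x)+|\zeta(x,y)|^2\operatorname{Im}x,
$$
provided that $\Delta\ne0$.

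For large $\eta>0$, choose
$$
b_1=1,\qquad \frac1a=1+\max\{\beta,0\}\log\eta+i\eta,
$$
and let $\lambda$ run over $[1,1+3\pi/\eta]$. The argument of $x^{-\beta}e^x$ increases by $3\pi$. Its modulus is $A(1+o(1))$, where $A=e\,\eta^{\max\{-\beta,0\}}$.

By (5.2), the first term of $\Delta$ attains both of the values $\pm|H'(1)|A(1+o(1))$. The second term is $O(A^2/\eta)$, which is $o(A)$ because $\beta>-1$. We fix $\eta$ so large that $\Delta$ has opposite signs at two values $\lambda_1$ and $\lambda_2$. Then we fix $b_2<1$ sufficiently close to $1$.

For all large $n$, the numbers $d_n(n^2/\lambda_1)$ and $d_n(n^2/\lambda_2)$ have opposite signs. The intermediate value theorem completes the proof. ∎

Thus, within the family of Gegenbauer and Chebyshev bases, the equivalence in Corollary 4.3 holds for the Legendre basis and for no other.

## 6. Equations on long intervals

Since Theorem 4.2 does not restrict the steps, the mesh may be graded toward large times as well as toward the origin. This handles kernels with both a weak singularity and an algebraic tail.

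**Theorem 6.1 (Logarithmic resolution).** *Let $k$ and $f$ be analytic in a sector $|\arg t|<\theta_0$. Suppose that, for some $\sigma>0$,*
$$
|t|\,|k(t)|+|t|^{1/2}|f(t)|\le C\min\{|t|^\sigma,|t|^{-\sigma}\}
$$
*in this sector, and that $1+\hat k\ne0$ in $\operatorname{Re}s\ge0$. For $T\ge2$ and $0<\varepsilon<1/2$, the Galerkin method for (1.1) attains the error $\varepsilon$ in $L^2(0,T)$ on a mesh with $J=O(\log(T/\varepsilon))$ elements and degree $O(\log(J/\varepsilon))$. The implied constants depend only on $k$ and $f$.*

*Proof.* Put $k_z(t)=zk(zt)$ and $f_z(t)=f(zt)$. These depend analytically on $z$ in the sector, with values in $L^1(0,\infty)$ and $L^2(0,\infty)$ respectively. Changing $|z|$ only dilates the symbol of $k_z$. Hence $|1+\hat k_z|\ge m/2$ on the half-plane when $|\arg z|$ is small.

In this smaller sector, the solution $u_z$ of $u_z+k_z*u_z=f_z$ is analytic in $z$ and satisfies $\|u_z\|\le C|z|^{-1/2}$. For $z>0$ we have $u_z(t)=u(zt)$. Thus $z\int_0^1u_z\,dt$ is an analytic continuation of $\int_0^zu$. By Cauchy's estimate, $u$ is analytic with $|u(z)|\le C|z|^{-1/2}$ in a still smaller sector.

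It follows that on every interval $(\tau,2\tau)$, polynomials of degree less than $n$ approximate $u$ in $L^2$ with error at most $C\varrho^{-n}$. Here $C$ and $\varrho>1$ do not depend on $\tau$. By causality,
$$
\|u\|_{L^2(0,\tau)}\le m^{-1}\|f\|_{L^2(0,\tau)}\le C\tau^\sigma .
$$
Take $t_j=2^{j-J}T$ for $1\le j\le J$, and $n_j=n\ge\Lambda_0$. By (1.5), the Galerkin error is at most $C(t_1^\sigma+\sqrt J\varrho^{-n})$. The stated choices of $J$ and $n$ make this smaller than $\varepsilon$. ∎

## 7. Closing remarks

The threshold $\Lambda_0$ comes from a compactness argument, and we have no explicit bound for it. Example 2 shows that it cannot be independent of the kernel. We have not treated quadrature or rounding errors, kernels with point delays, or the Jacobi bases with $\beta=0$ and $\alpha\ne0$.

The restriction to scalar equations cannot simply be dropped. Put $g_a=1/(s+a)$ and consider
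$$
F=\begin{pmatrix}1+\lambda g_1g_2&\lambda g_1\\ g_2&1\end{pmatrix},\qquad \det F=1 .
$$
Take one element with $T=2n$, so that $c=1$. The Toeplitz operator at the edge has Schur complement $I+\lambda\mathcal K$, where
$$
\mathcal K=\mathcal T(g_1g_2)-\mathcal T(g_1)\mathcal T(g_2).
$$
By (3.2), for $l\ge1$ the $l$th Fourier coefficient of $g_1(s_c(z))$ is a nonzero multiple of $\rho_1^l$. Likewise, the $(-l)$th coefficient of $g_2(s_c(z))$ is a nonzero multiple of $(-\rho_2)^l$. So $\mathcal K$ has rank one, and its trace is a nonzero multiple of $\sum_{l\geq1} l(-\rho_1\rho_2)^l\neq0$.

For $\lambda=-1/\operatorname{tr}\mathcal K$, the Toeplitz operator has a null vector. Lemma 3.2, applied to each component, then shows that the Legendre sections of this well-posed system do not have uniformly bounded inverses.
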